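\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\phi}{\varphi}
\newcommand{\tr}{\triangleright}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\maj}{\mathrm{maj}}

\begin{document}
\title{What Lyndon Interpolation Forces in Non-normal Modal and Conditional Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-normal modal logics $\mathsf{EC}$ and $\mathsf{ECN}$ and the conditional logics $\mathsf{CEC}$, $\mathsf{CECN}$, $\mathsf{CKCEM}$ and $\mathsf{CKCEMID}$ are known to lack uniform Lyndon interpolation. We determine which formulas belong to all their extensions with Lyndon interpolation. Over the first four logics nothing new is forced: for every $n\geq 1$, one axiom of modal depth $n+1$ yields a logic with uniform Lyndon interpolation and no new theorem of depth at most $n$. Over the last two, exactly the consequences of the axiom $(p\tr r)\vee(q\tr\neg r)$ are forced. None of the six has a least extension with Lyndon interpolation. For rank-one axioms the answer is different: $\mathsf K$ is the least rank-one extension of $\mathsf{ECN}$ with Craig interpolation. We also treat modal logics whose neighbourhoods are closed under other Boolean operations. Over the least such logic for an idempotent operation, Lyndon interpolation forces nothing new if and only if the operation is monotone. In rank one, closure under a non-affine operation together with Craig interpolation makes the box monotone or antitone at every world.\\

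\noindent\textbf{keywords.} non-normal modal logics, conditional logics, uniform Lyndon interpolation, Craig interpolation, rank-one logics.
\end{abstract}

\section{Introduction}
Craig interpolation (CIP) can commit a logic to axioms that seem unrelated to it. For instance, only seven consistent intermediate logics have the property \cite{Maksimova}. Two refinements of CIP have received much attention. In Lyndon interpolation (LIP) the interpolant respects the polarities of atoms. In uniform interpolation (UIP), proved for intuitionistic logic by Pitts \cite{Pitts} and for $\mathsf K$ by Ghilardi \cite{Ghilardi} and Visser \cite{Visser}, it depends on just one side of the implication. Kurahashi \cite{Kurahashi} combined the two into uniform Lyndon interpolation (ULIP) and established it for $\mathsf K$ and several other normal logics.

The basic non-normal modal logics arise from the logic $\mathsf E$, whose box merely respects provable equivalence, by adding some of the axioms
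\[
(M)\ \ \Box p\to\Box(p\vee q)\qquad (C)\ \ \Box p\wedge\Box q\to\Box(p\wedge q)\qquad (N)\ \ \Box\top .
\]
Conditional logics have a binary connective $p\tr q$, which behaves like a box indexed by $p$. Interpolation for such logics was studied in \cite{Orlandelli,SV,SSP}. Akbar Tabatabai, Iemhoff and Jalali \cite{AIJ} proved ULIP for thirteen of them and refuted it for six (see also the survey \cite{GJK}). Four of the six, namely $\mathsf{EC}$, $\mathsf{ECN}$, $\mathsf{CEC}$ and $\mathsf{CECN}$, do not even have CIP. The other two, $\mathsf{CKCEM}$ and $\mathsf{CKCEMID}$, have UIP. They lack ULIP because every extension with ULIP proves
\[
(U)\ \ (p\tr r)\vee(q\tr\neg r).
\]

This argument suggests a question: \emph{which formulas belong to every extension of a given logic that has Lyndon interpolation?} We call the set of these formulas the \emph{Lyndon hull} of the logic. Is $(U)$ all that is forced by conditional excluded middle? And since adding $(M)$ restores ULIP to $\mathsf{EC}$ and $\mathsf{ECN}$, is some form of monotonicity forced there?

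We compute the hulls of all six logics. The first four are their own hulls. In the modal case the reason is that, for every variable-free formula $\gamma$, the single axiom
\[
(M_\gamma)\ \ \Box p\to\Box\,\maj(p,q,\gamma)
\]
restores ULIP, where $\maj$ is the majority connective. It makes the box monotone inside $\gamma$ and antitone outside $\gamma$. For $\gamma=\top$ it is $(M)$, but for $\gamma=\Box^n\bot$ it adds no theorem of modal depth at most $n$. The hulls of $\mathsf{CKCEM}$ and $\mathsf{CKCEMID}$ are obtained by adding exactly $(U)$. None of the six hulls has CIP, so there is never a least extension with LIP. We also replace the conjunction in $(C)$ by an arbitrary idempotent Boolean function. The resulting extension of $\mathsf E$ is always an intersection of logics with UIP, and it is its own Lyndon hull exactly when the function is monotone.

The nested boxes in these axioms are essential. All the logics of \cite{AIJ} are of rank one, which means that in their axioms every atom lies under exactly one modality and modalities are not nested. We show that every rank-one extension of $\mathsf{ECN}$ with CIP is normal. More generally, if a rank-one modal logic has CIP and its neighbourhoods are closed under a non-affine Boolean operation, then its box is monotone or antitone at every world.

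As far as we know, these hulls have not been studied before. Besides \cite{AIJ}, the closest work is the following. Seifan, Schr\"oder and Pattinson \cite{SSP} relate interpolation in rank-one logics to weak preservation of surjective pullbacks, and our Lemma~\ref{amalg} is a variant of their necessary condition. Liu, Wang and Ding \cite{LWD} refute CIP for the weakly aggregative logics and ask about their extensions. Dvorkin \cite{Dvorkin} proves LIP for an infinite family of monotone logics, allowing variable-free axioms. We borrow the local semantics of Section~\ref{states} from coalgebraic logic \cite{SP} and the treatment of antecedents in Section~\ref{cec} from \cite{AIJ}. Marking worlds by variable-free formulas is familiar from simulations of modal logics \cite{KW}.

Section~\ref{prelim} fixes the logics and their semantics. Section~\ref{ulip} proves ULIP for the new extensions, and Section~\ref{hulls} computes the hulls. Section~\ref{neg} contains the negative results for rank-one logics.

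\section{Preliminaries}\label{prelim}
Formulas are built from atoms and $\bot$ by $\wedge$, $\vee$, $\to$ and either $\Box$ or $\tr$. The \emph{depth} of a formula is the maximal nesting of $\Box$ or $\tr$ in it. A formula is \emph{closed} if it has no atoms. We put $\maj(p,q,r)=(p\wedge q)\vee(p\wedge r)\vee(q\wedge r)$.

Polarities are as in \cite{AIJ}. An occurrence of an atom is \emph{negative} if it lies in the left argument of an odd number of occurrences of $\to$ and $\tr$, and \emph{positive} otherwise. We write $V^\pm(\phi)$ for the set of \emph{signed atoms} $p^+$, $p^-$ occurring in $\phi$. For a set $\tau$ of signed atoms, $\bar\tau$ is the result of reversing all signs, and $\phi$ is a \emph{$\tau$-formula} if $V^\pm(\phi)\subseteq\tau$.

\begin{definition}
A \emph{logic} is a set of formulas that contains all tautologies and is closed under modus ponens, substitution and replacement of provable equivalents. The least logic containing $L$ and $\Gamma$ is $L+\Gamma$.
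\end{definition}

\begin{definition}
A logic $L$ has \emph{LIP} if whenever $L\vdash\phi\to\psi$, there is $\theta$ with $L\vdash\phi\to\theta$, $L\vdash\theta\to\psi$ and $V^\pm(\theta)\subseteq V^\pm(\phi)\cap V^\pm(\psi)$. It has \emph{ULIP} if for all $\phi$ and $\tau$ there is a formula $\exists_\tau\phi$, with $V^\pm(\exists_\tau\phi)\subseteq V^\pm(\phi)\cap\tau$, which is implied by $\phi$ and implies every $\tau$-formula implied by $\phi$. Forgetting the signs gives \emph{CIP} and \emph{UIP}. The \emph{Lyndon hull} of $L$ is the intersection of all logics with LIP that contain $L$.
\end{definition}

Eliminating one signed atom at a time shows that this notion of ULIP agrees with that of \cite{AIJ}. It implies both LIP and UIP. We put $\forall_\tau\phi=\neg\exists_{\bar\tau}\neg\phi$, which is the weakest $\tau$-formula implying $\phi$.

\subsection{Non-normal modal and conditional logics}
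The least modal logic is $\mathsf E$, and $\mathsf{EC}=\mathsf E+(C)$, $\mathsf{ECN}=\mathsf{EC}+(N)$, $\mathsf K=\mathsf{ECN}+(M)$. The least conditional logic is $\mathsf{CE}$. The logics $\mathsf{CEC}$, $\mathsf{CECN}$ and $\mathsf{CK}$ are obtained from it in the same way, reading $\Box\phi$ in the axioms as $r\tr\phi$. Finally,
\[
\mathsf{CKCEM}=\mathsf{CK}+(p\tr q)\vee(p\tr\neg q),\qquad \mathsf{CKCEMID}=\mathsf{CKCEM}+p\tr p .
\]
By \emph{the six logics} we mean $\mathsf{EC}$, $\mathsf{ECN}$, $\mathsf{CEC}$, $\mathsf{CECN}$, $\mathsf{CKCEM}$ and $\mathsf{CKCEMID}$. For each of them and each closed formula $\gamma$ we define two extensions $L^*\subseteq L^\gamma$:
\begin{center}
\begin{tabular}{l|l|l}
$L$ & $L^*$ & $L^\gamma$\\ \hline
$\mathsf{EC}$, $\mathsf{ECN}$ & $L$ & $L+(M_\gamma)$\\
$\mathsf{CEC}$, $\mathsf{CECN}$ & $L$ & $L+((r\tr p)\to(r\tr\maj(p,q,\gamma)))$\\
$\mathsf{CKCEM}$, $\mathsf{CKCEMID}$ & $L+(U)$ & $L^*+\neg(\gamma\tr\bot)$
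\end{tabular}
\end{center}

\subsection{States}\label{states}
A \emph{state} over a Boolean algebra $A$ is a set $\N\subseteq A$ in the modal case, and a set $\N\subseteq A\times A$ in the conditional case. We say that $\Box b$ \emph{holds} in $\N$ if $b\in\N$, and that $a\tr b$ holds if $(a,b)\in\N$. The sets $\N_a=\{b:(a,b)\in\N\}$ are the \emph{sections} of a conditional state.

A \emph{rank-one formula} is a Boolean combination of formulas $\Box\alpha$, or $\alpha\tr\beta$, with $\alpha$ and $\beta$ propositional. Before Section~\ref{neg} we also allow $\alpha$ and $\beta$ to contain a parameter $\gamma$, standing for a fixed closed formula. A state \emph{satisfies} such a formula \emph{at} $g\in A$ if the formula holds whenever $\gamma$ is read as $g$ and the atoms as arbitrary elements of $A$.

A \emph{frame} is a non-empty set $W$ with a state over $\mathcal P(W)$ for each world. Truth sets $\|\phi\|$ under a valuation are defined as usual. If all states of a frame satisfy a set of rank-one axioms at $\|\gamma\|$, then the frame validates the logic that they axiomatize.

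Let $A_L$ be the Lindenbaum algebra of $L$. We identify formulas with their classes in $A_L$. A truth assignment $v$ to the atoms and a state $\N$ over $A_L$ together give a truth value to every formula.

\begin{lemma}\label{local}
Let $L$ be axiomatized over $\mathsf E$ or $\mathsf{CE}$ by a set $\Gamma$ of rank-one formulas with parameter $\gamma$. A formula is $L$-consistent iff it is true under some $(v,\N)$ such that $\N$ satisfies $\Gamma$ at $\gamma$.
\end{lemma}
\begin{proof}
Every maximal consistent set determines such a pair. Conversely, every theorem is a tautological consequence of substitution instances of $\Gamma$ and of equivalences between two boxes, or two conditionals, whose arguments are equivalent in $L$. All these formulas are true under $(v,\N)$.
\end{proof}

For $g\in A$ define
\[
a\sqsubseteq_g b\quad\text{iff}\quad a\wedge g\leq b\ \text{ and }\ b\wedge\neg g\leq a .
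\]
This is the Boolean order inside $g$ and its converse outside $g$. Hence every monotone Boolean operation is monotone for $\sqsubseteq_g$.

For $L$ one of the six logics, an \emph{$L^*$-state} is a state satisfying the axioms of $L^*$. It is \emph{$g$-admissible} if it also satisfies the extra axiom of $L^\gamma$ at $g$.

\begin{lemma}\label{descr}
Let $A$ be non-trivial.
\begin{description}
\item[$(i)$] For $\mathsf{EC}$, the $L^*$-states are the sets closed under binary meets, and for $\mathsf{ECN}$ they must also contain $1$. Such a state is $g$-admissible iff it is upward closed for $\sqsubseteq_g$. For $\mathsf{CEC}$ and $\mathsf{CECN}$ the same conditions apply to every section.
\item[$(ii)$] For $\mathsf{CKCEM}$, the $L^*$-states are the sets
\[
\N(D,u)=\{(a,b): a\notin D\text{ or }b\in u\},
\]
where $D\subseteq A$ and $u$ is an ultrafilter. For $\mathsf{CKCEMID}$ one also requires $D\subseteq u$. Such a state is $g$-admissible iff $g\in D$.
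\end{description}
\end{lemma}
\begin{proof}
For $(i)$, note that $a\sqsubseteq_g\maj(a,b,g)$, and that $\maj(a,b,g)=b$ if $a\sqsubseteq_g b$. For $(ii)$, the axioms of $\mathsf{CKCEM}$ say that each section is $A$ or an ultrafilter, and $(U)$ says that all proper sections coincide. Let $D$ be the set of all $a$ for which $\N_a$ is proper.
\end{proof}

\section{Uniform Lyndon Interpolation}\label{ulip}
This section is devoted to the following theorem.

\begin{theorem}\label{thmulip}
If $L$ is one of the six logics and $\gamma$ is a closed formula, then $L^\gamma$ has ULIP.
\end{theorem}

We work in $L^\gamma$, which we may assume to be consistent, and construct $\exists_\tau\phi$ by induction on the depth of $\phi$, for all $\tau$ simultaneously. A \emph{literal} is an atom, a box, a conditional, or the negation of one of these. A \emph{cube} is a conjunction of literals. Every formula is equivalent to a disjunction of consistent cubes, with no new signed atoms and no increase in depth, and $\exists_\tau$ can be computed disjunct by disjunct. So it suffices to find, for each consistent cube $\phi$, a formula $\theta$ such that:
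\begin{description}
\item[$(var)$] $V^\pm(\theta)\subseteq V^\pm(\phi)\cap\tau$;
\item[$(i)$] $\phi$ implies $\theta$;
\item[$(ii)$] if $\psi$ is a consistent $\bar\tau$-cube and $\phi\wedge\psi$ is inconsistent, then $\theta\wedge\psi$ is inconsistent.
\end{description}
By Lemma~\ref{local}, the propositional and the modal literals of a cube do not interact. A clash between propositional literals of $\phi$ and $\psi$ is covered by including in $\theta$ those propositional literals of $\phi$ that are $\tau$-formulas. This settles depth $0$, and from now on all literals are assumed to be modal. The depth of $\gamma$ plays no role, as the induction hypothesis is never applied to $\gamma$.

\subsection{Modal logics $\mathsf{EC}$ and $\mathsf{ECN}$}\label{ec}
Write $\sqsubseteq$ for $\sqsubseteq_\gamma$. Let
\[
\phi=\bigwedge_{i\in I}\Box\alpha_i\wedge\bigwedge_{k\in K}\neg\Box\beta_k ,\qquad \alpha_J=\bigwedge_{i\in J}\alpha_i\quad(J\subseteq I).
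\]
The least admissible state containing all $\alpha_i$ consists of the elements that are $\sqsubseteq$-above some $\alpha_J$, where $J=\varnothing$ is allowed only for $\mathsf{ECN}$. By Lemma~\ref{local}, for any cube of this form:
\begin{equation}\label{crit}
\text{the cube is inconsistent iff }\alpha_J\sqsubseteq\beta_k\text{ for some $k$ and some allowed $J$.}
\end{equation}
Using the induction hypothesis, define
\begin{align*}
\eta_J&=(\gamma\wedge\exists_\tau\alpha_J)\vee(\neg\gamma\wedge\forall_\tau\alpha_J),\\
\zeta_{J,k}&=(\gamma\wedge\forall_{\bar\tau}(\alpha_J\to\beta_k))\vee(\neg\gamma\wedge\exists_{\bar\tau}\beta_k).
\end{align*}
Let $\theta$ be the conjunction of
\begin{description}
\item[$(a)$] $\Box\eta_J$, for all non-empty $J\subseteq I$, and
\item[$(b)$] $\neg\Box\zeta_{J,k}$, for all $J\subseteq I$ and $k\in K$ with $\beta_k\wedge\neg\gamma\leq\alpha_J$.
\end{description}
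Condition $(var)$ holds because $\gamma$ is closed. For $(i)$, we have $\alpha_J\sqsubseteq\eta_J$, and the side condition in $(b)$ gives $\alpha_J\wedge\zeta_{J,k}\sqsubseteq\beta_k$. So by (\ref{crit}), $\phi$ implies every conjunct.

For $(ii)$, (\ref{crit}) yields $\alpha_J\wedge\alpha'\sqsubseteq\beta$. Here $\alpha'$ is the conjunction of the arguments of some positive literals of $\psi$, so it is a $\bar\tau$-formula, and $\neg\Box\beta$ is a literal of $\phi$ or $\psi$.

First let $\neg\Box\beta$ belong to $\psi$. Then $\beta$ is a $\tau$-formula, and $J\neq\varnothing$ because $\psi$ is consistent. The $\tau$-formula $\alpha'\wedge\gamma\to\beta$ follows from $\alpha_J$, hence from $\exists_\tau\alpha_J$. The $\tau$-formula $\beta\wedge\neg\gamma$ implies $\alpha'$ and $\alpha_J$, hence $\forall_\tau\alpha_J$. Together these give $\eta_J\wedge\alpha'\sqsubseteq\beta$, so $\Box\eta_J\wedge\psi$ is inconsistent.

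Now let $\beta=\beta_k$. Then $\neg\Box\zeta_{J,k}$ is a conjunct of $\theta$. As $\phi$ is consistent, at least one literal of $\psi$ contributes to $\alpha'$. The $\bar\tau$-formula $\alpha'\wedge\gamma$ implies $\alpha_J\to\beta_k$, hence $\forall_{\bar\tau}(\alpha_J\to\beta_k)$. The $\bar\tau$-formula $\gamma\vee\alpha'$ follows from $\beta_k$, hence from $\exists_{\bar\tau}\beta_k$. So $\alpha'\sqsubseteq\zeta_{J,k}$, and $\psi$ implies $\Box\zeta_{J,k}$.

\subsection{Conditional logics $\mathsf{CEC}$ and $\mathsf{CECN}$}\label{cec}
Group the literals of a cube by the equivalence classes of their antecedents. The sections of an admissible state can be chosen independently. So a cube is inconsistent iff one of its groups meets the condition in (\ref{crit}).

For each group of $\phi$, form $\eta_J$ and $\zeta_{J,k}$ as before, and replace the conjuncts $(a)$ and $(b)$ by the following.
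\begin{description}
\item[$(a')$] $(\exists_{\bar\tau}\chi)\tr\eta_J$, where $\chi$ is the antecedent of a positive literal of the group. It is included only if $\exists_{\bar\tau}\chi$ is equivalent to $\chi$.
\item[$(b')$] $\neg((\exists_\tau\chi)\tr\zeta_{J,k})$, where $\chi$ is the antecedent of the $k$-th negative literal. It is included only if $\exists_\tau\chi$ is equivalent to $\chi$.
\end{description}
Conditions $(var)$ and $(i)$ hold as before. For $(ii)$ we only have to check that the conjunct used above is included. In the first case the group contains a negative literal of $\psi$. Its antecedent is a $\bar\tau$-formula equivalent to $\chi$, so $\exists_{\bar\tau}\chi$ is equivalent to $\chi$. In the second case the group contains a positive literal of $\psi$. Its antecedent is a $\tau$-formula equivalent to $\chi$, so $\exists_\tau\chi$ is equivalent to $\chi$.

\subsection{Conditional logics $\mathsf{CKCEM}$ and $\mathsf{CKCEMID}$}
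By Lemmas~\ref{local} and \ref{descr}, the operator $\gamma\tr(\cdot)$ commutes with the Boolean connectives, and $\chi\tr\alpha$ is equivalent to $(\chi\tr\bot)\vee(\gamma\tr\alpha)$. For $\mathsf{CKCEMID}$, moreover, $\neg(\rho\tr\bot)$ implies $\gamma\tr\rho$. So, without introducing new signed atoms, every cube can be rewritten as a disjunction of cubes
\[
(\gamma\tr\nu)\wedge\bigwedge_i(\chi_i\tr\bot)\wedge\bigwedge_k\neg(\rho_k\tr\bot).
\]
Here $\nu$, $\chi_i$ and $\rho_k$ have lower depth than the original cube, and for $\mathsf{CKCEMID}$ every $\rho_k$ is a conjunct of $\nu$. Put $\epsilon=\top$ for $\mathsf{CKCEM}$ and $\epsilon=\gamma$ for $\mathsf{CKCEMID}$. Such a cube is consistent iff $\nu\wedge\epsilon$ is consistent and no $\chi_i$ is equivalent to $\gamma$ or to a $\rho_k$. Indeed, these conditions are clearly necessary, and if they hold we can let $D$ consist of $\gamma$ and the $\rho_k$ and choose $u$ containing $\nu\wedge\epsilon$.

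We may assume that $\phi$ and $\psi$ are consistent cubes of this form, and we mark the components of $\psi$ with primes. Let $\theta$ be the conjunction of $\gamma\tr\exists_\tau\nu$, of $(\exists_{\bar\tau}\chi_i)\tr\bot$ whenever $\exists_{\bar\tau}\chi_i$ is equivalent to $\chi_i$, and of $\neg((\exists_\tau\rho_k)\tr\bot)$ whenever $\exists_\tau\rho_k$ is equivalent to $\rho_k$. Then $(var)$ and $(i)$ are clear.

If $\phi\wedge\psi$ is inconsistent, there are three possibilities. Some $\chi_i$ may be equivalent to a $\bar\tau$-formula $\rho'_l$, or some $\rho_k$ to a $\tau$-formula $\chi'_j$. In both cases $\theta$ has a conjunct contradicting $\psi$. Otherwise $\nu\wedge\nu'\wedge\epsilon$ is inconsistent. As $\nu'\wedge\epsilon$ is a $\bar\tau$-formula, $\exists_\tau\nu\wedge\nu'\wedge\epsilon$ is inconsistent, and so is $\theta\wedge\psi$. This completes the proof of Theorem~\ref{thmulip}.

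\section{Lyndon Hulls}\label{hulls}
We now choose $\gamma$ so that formulas of low depth cannot detect the new axiom.

\subsection{The six logics}
Let $\Box\phi$ abbreviate $\top\tr\phi$ for $\mathsf{CEC}$ and $\mathsf{CECN}$, and $\neg\phi\tr\bot$ for $\mathsf{CKCEM}$ and $\mathsf{CKCEMID}$. Put $\delta_j=\Box^j\bot$, and for $n\geq1$ let $L_n=L^{\delta_n}$.

Elements $e_1,\dots,e_r$ of a Boolean algebra are \emph{independent over} a subalgebra $B$ if $b\wedge\pm e_1\wedge\dots\wedge\pm e_r\neq0$ for all non-zero $b\in B$ and all choices of signs. In that case every assignment of elements of $B$ to the $e_i$ extends to a homomorphism $B[e_1,\dots,e_r]\to B$ that fixes $B$.

\begin{lemma}\label{ext}
Let $d_1,\dots,d_r,g\in A$ be independent over a non-trivial subalgebra $B$, let $\N$ be an $L^*$-state over $B$, and let $I\subseteq\{1,\dots,r\}$. There is a $g$-admissible state over $A$ whose restriction to $B$ is $\N$ and in which $\Box d_i$ holds iff $i\in I$.
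\end{lemma}
\begin{proof}
Consider $\mathsf{EC}$ and $\mathsf{ECN}$. Put $B'=B[d_1,\dots,d_r]$, and let $\M\subseteq B'$ be the closure of $\N\cup\{d_i:i\in I\}$ under binary meets. We claim that $\M\cap B=\N$. If there is some $a\in\N$, the homomorphism $B'\to B$ sending every $d_i$ to $a$ maps $\M$ into $\N$, and the claim follows. If $\N=\varnothing$, the homomorphisms sending every $d_i$ to $0$, respectively $1$, are constantly $0$, respectively $1$, on $\M$. So $\M$ misses $B$.

For $i\notin I$ we have $d_i\notin\M$, since $d_i$ is not generated by $B$ and the other $d_j$. Now take the $\sqsubseteq_g$-upward closure of $\M$ in $A$. It is closed under meets, because meet is monotone for $\sqsubseteq_g$. Its intersection with $B'$ is $\M$: as $g$ is independent over $B'$, the order $\sqsubseteq_g$ is equality on $B'$.

For $\mathsf{CEC}$ and $\mathsf{CECN}$, apply this construction to the section at $1$, and apply it with $\varnothing$ in place of $I$ to the other sections. Let the sections at elements outside $B$ be $A$.

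For the last two logics let $\N=\N(D,u)$. By independence, $u\cup\{g,\neg d_1,\dots,\neg d_r\}$ extends to an ultrafilter $u'$ of $A$. Put $D'=D\cup\{g\}\cup\{\neg d_i:i\notin I\}$. Then $\N(D',u')$ is as required, and $D\subseteq u$ implies $D'\subseteq u'$.
\end{proof}

\begin{theorem}\label{cons}
Let $L$ be one of the six logics and $n\geq1$. Then $L_n$ and $L^*$ have the same theorems of depth at most $n$.
\end{theorem}
\begin{proof}
We prove the following by induction on $k\leq n$: if $\phi$ has depth at most $k$ and is $L^*$-consistent, then
\[
\phi\wedge\pm\delta_{k+1}\wedge\dots\wedge\pm\delta_n
\]
is $L_n$-consistent for every choice of signs. The case $k=n$ is the theorem.

For $k=0$, let $W=\{0,1\}^n$, $d_0=\varnothing$ and $d_j=\{w:w_j=1\}$ for $1\leq j\leq n$. Then $d_1,\dots,d_n$ are independent over $\{\varnothing,W\}$. By Lemma~\ref{descr}, this subalgebra carries an $L^*$-state in which $\Box d_0$ holds and one in which it fails. So Lemma~\ref{ext} provides, for each $w\in W$, a $d_n$-admissible state in which $\Box d_{j-1}$ holds iff $w_j=1$, for $1\leq j\leq n$. In the resulting frame $\|\delta_j\|=d_j$, and hence the frame validates $L_n$. Every choice of signs is realized at some world, and the atoms can be evaluated there at will.

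Assume the claim for $k<n$. Then formulas of depth at most $k$ are equivalent in $L_n$ iff they are equivalent in $L^*$. So they form a common subalgebra $B$ of $A_{L^*}$ and $A_{L_n}$, and $\delta_{k+1},\dots,\delta_n\in A_{L_n}$ are independent over $B$. Let $\phi$ be $L^*$-consistent of depth at most $k+1$. By Lemma~\ref{local} it is true under some $(v,\N)$, where $\N$ is an $L^*$-state, and only the restriction of $\N$ to $B$ matters for this. Lemma~\ref{ext} extends that restriction to a $\delta_n$-admissible state over $A_{L_n}$ with prescribed truth values for $\Box\delta_{k+1},\dots,\Box\delta_{n-1}$. These formulas are $\delta_{k+2},\dots,\delta_n$, so Lemma~\ref{local} gives the claim for $k+1$.
\end{proof}

\begin{corollary}\label{main}
Let $L$ be one of the six logics. Its Lyndon hull is $L^*$, and $L^*$ is an intersection of finitely axiomatized logics with ULIP. Moreover, $L$ has no least extension with LIP, and none with ULIP.
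\end{corollary}
\begin{proof}
By Theorems~\ref{thmulip} and \ref{cons}, $L^*=\bigcap_n L_n$ and every $L_n$ has ULIP. To see that $(U)$ is forced we follow \cite[Theorem 5.4]{AIJ}. In the theorem $\neg(q\tr r)\to(q\tr\neg r)$ of $\mathsf{CKCEM}$, the atom $q$ is only positive on the left and only negative on the right. So a Lyndon interpolant does not contain $q$, and we may rename $q$ to $p$ on the left. This gives $(U)$.

A least extension would have to be $L^*$, so it remains to show that $L^*$ lacks CIP. For the first four logics this is \cite[Theorems 5.1 and 5.3]{AIJ}. For the last two, let $W$ be the set of truth assignments to $p,q,r$, with the obvious valuation. In a first model give every world the state $\N(\{\|p\|\},u)$, with $u$ principal at a world satisfying $p\wedge\neg r$. In a second model use $\N(\{\|q\|\},u')$, with $u'$ principal at a world satisfying $q\wedge r$. Both frames validate $L^*$.

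By induction, a formula whose only atom is $r$ has the same truth set in both models, and this set lies in the subalgebra generated by $\|r\|$. Indeed, all conditionals between such formulas are true everywhere. But an interpolant for $\neg(p\tr r)\to(q\tr\neg r)$ would be true throughout the first model and false throughout the second.
\end{proof}

\begin{remark}
The implication without an interpolant in \cite[Theorem 5.1]{AIJ} is $\Box(\neg q\wedge r)\to(\Box(p\wedge q)\to\Box\bot)$. In $\mathsf{EC}_n$ it has the interpolant $\Box(\neg q\wedge\Box^n\bot)$.
\end{remark}

\subsection{Other closure axioms}
For a propositional formula $\beta$ and $k\geq1$, consider the \emph{closure axiom}
\[
(C_\beta)\ \ \Box p_1\wedge\dots\wedge\Box p_k\to\Box\beta .
\]
In this subsection $\beta$ contains only $p_1,\dots,p_k$, so the axiom says that states are closed under the Boolean function $\beta$. We call $\beta$ \emph{idempotent} if $\beta(p,\dots,p)$ is equivalent to $p$.

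\begin{theorem}\label{general}
Let $\beta$ be idempotent and $L=\mathsf E+(C_\beta)$. Then $L$ is an intersection of logics with UIP. It is its own Lyndon hull iff $\beta$ is monotone, and in that case it is an intersection of logics with ULIP.
\end{theorem}
\begin{proof}
If $\beta$ is not monotone, substituting constants for all but one of its atoms gives a negation. So $L\vdash\Box\bot\wedge\Box\top\wedge\Box p\to\Box\neg p$. A Lyndon interpolant for this is closed, so the hull contains $\Box\bot\wedge\Box\top\to\Box q$. That formula fails in the two-world frame in which both states are $\{\varnothing,W\}$, and this frame validates $L$.

Now let $\beta$ be monotone, and let $\phi$ be $L$-consistent, of depth $d$, with atoms $q_1,\dots,q_m$. We find an extension with ULIP in which $\phi$ remains consistent. Put $L_n=L+(M_{\delta_n})$. The modal case of Lemma~\ref{ext} used only that meet is idempotent and monotone. So that lemma, and the frame in the proof of Theorem~\ref{cons}, are available for $L$.

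We first make $\phi$ closed. Let $e=d+1$ and $n=(m+1)e$, and let $\sigma$ substitute $\delta_{ie}$ for $q_i$. For $k\leq d$ put
\[
J_k=\{n\}\cup\{j<n: (j\bmod e)>k\}.
\]
We claim that for every $L$-consistent $\psi(q_1,\dots,q_m)$ of depth at most $k$, all formulas $\sigma\psi\wedge\bigwedge_{j\in J_k}\pm\delta_j$ are $L_n$-consistent. For $k=0$ this holds because $\delta_1,\dots,\delta_n$ are independent in the frame just mentioned.

Assume the claim for $k<d$. Then $\sigma$ identifies the $L$-classes of formulas in $q_1,\dots,q_m$ of depth at most $k$ with a subalgebra of $A_{L_n}$, over which the $\delta_j$ with $j\in J_k$ are independent. Let $\psi$ have depth at most $k+1$ and be true under $(v,\N)$. If $j\in J_{k+1}$ or $j=ie$ with $1\leq i\leq m$, then $j-1\in J_k\setminus\{n\}$. So by Lemma~\ref{ext} we can extend the restriction of $\N$ while giving $\delta_{ie}$ the value $v(q_i)$ and giving the $\delta_j$ with $j\in J_{k+1}$ any values. This proves the claim. In particular, the closed formula $\sigma\phi$ is $L_n$-consistent.

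Next we build a frame. The subformulas of $\sigma\phi$ and $\delta_n$ generate a finite subalgebra of $A_{L_n}$. Identify it with $\mathcal P(X)$, where $X$ is its set of minimal non-zero elements. Represent $x\in X$ by a Boolean combination $\nu_x$ of these subformulas. Choose a maximal consistent set containing $\nu_x$, and let $\N_x$ be the restriction of its state to $\mathcal P(X)$. Call $y\in X$ \emph{positive} if $y\leq\delta_n$, and \emph{negative} otherwise. Each $\N_x$ is closed under $\beta$. Viewed as a Boolean function of the members of $X$, it is monotone in the positive ones and antitone in the negative ones.

The worlds of the frame are the non-empty words over $X$. A set $S$ belongs to the state of a word $w$ ending in $x$ iff $\{y:wy\in S\}\in\N_x$. By induction, each of the subformulas above is true at such a word iff $x$ lies below it. So $\nu_x$ defines the set of words ending in $x$. The logic $L'$ of this frame contains $L$. As $\sigma\phi$ is true somewhere, $\phi$ is $L'$-consistent. Note that validity only has to be checked at one-letter words.

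A \emph{path from $x_0$} is a word $\pi=x_0\dots x_l$ in which each function $\N_{x_{i-1}}$ depends on $x_i$. Let $\ell(p,\pi)$ be the truth value of $p$ at $\pi$, negated once for each negative letter among $x_1,\dots,x_l$. These values can be chosen independently, and we treat them as propositional variables. They have two properties.

First, the truth value of any formula $\psi$ at $x$ is given by a propositional formula $\psi_x$ in the $\ell(p,\pi)$, in which $\ell(p,\pi)$ has only signs that $p$ has in $\psi$. This follows by induction on $\psi$. In the box step, a negative letter negates both the value of the argument and all its variables, so the signs are preserved.

Second, for a path $\pi$ from $x$, the value $\ell(p,\pi)$ is expressed at $x$ by a $\{p^+\}$-formula. Indeed, if $\N_x$ depends on $y$, there is a disjunction $\epsilon$ of formulas $\nu_z$ with $z\neq y$ that has the following property. At a word $w$ ending in $x$, the formula $\Box(\epsilon\vee(\nu_y\wedge\psi))$ has the value of $\psi$ at $wy$ if $y$ is positive, and the opposite value if $y$ is negative. Iterate this along $\pi$.

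Thus $L'\vdash\psi\to\chi$ iff every $\psi_x\to\chi_x$ is a tautology. Given $\psi$ and $\tau$, take the classical uniform Lyndon interpolant of $\psi_x$ that allows $\ell(p,\pi)$ the signs that $\tau$ allows $p$. Translate it into a modal formula $\theta_x$ by the second property. Then $\bigvee_x(\nu_x\wedge\theta_x)$ serves as $\exists_\tau\psi$, and $L'$ has ULIP.

Finally, for arbitrary idempotent $\beta$, repeat the argument with $L$ in place of $L_n$, omitting the upward closure in Lemma~\ref{ext} and ignoring all signs. The resulting logic $L'$ has UIP.
\end{proof}

\section{Negative Results}\label{neg}
A \emph{rank-one logic} is now a modal logic axiomatized over $\mathsf E$ by any set of rank-one formulas without parameter. We show that among these logics interpolation does force monotonicity, in the form
\[
(M^\pm)\ \ \Box p\wedge\Box q\to\Box(p\vee r)\vee\Box(q\wedge s).
\]
A state satisfies $(M^\pm)$ iff it is upward closed or downward closed. In this section the formula $\beta$ in $(C_\beta)$ may contain atoms other than $p_1,\dots,p_k$. A Boolean function is \emph{affine} if it is a sum modulo $2$ of variables and constants.

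\begin{theorem}\label{rankone}
Let $L$ be a rank-one logic that proves $(C_\beta)$.
\begin{description}
\item[$(i)$] If $L$ has CIP and $\beta$ is not equivalent to an affine function of $p_1,\dots,p_k$, then $L\vdash(M^\pm)$.
\item[$(ii)$] If $L$ has LIP and $\beta$ is not equivalent to any of $\bot,\top,p_1,\dots,p_k$, then $L\vdash(M^\pm)$.
\end{description}
\end{theorem}

Fix a rank-one logic $L$ with CIP. A \emph{family} on a finite non-empty set $X$ is a state over $\mathcal P(X)$ that satisfies the axioms of $L$. The \emph{image} of a family $\N$ under a map $f:X\to Z$ is the family $f\N=\{S\subseteq Z:f^{-1}S\in\N\}$. By Lemma~\ref{local}, a consistent rank-one formula over a finite set $P$ of atoms holds in some family on $2^P$, with the atoms read in the obvious way. So it suffices to show that all families satisfy $(M^\pm)$.

\begin{lemma}\label{amalg}
Let $\N$ and $\N'$ be families on $X$ and $Y$, and let $f:X\to Z$ and $g:Y\to Z$ be surjections with $f\N=g\N'$. Then there is a family on $\{(x,y):f(x)=g(y)\}$, called an \emph{amalgam}, whose images under the two projections are $\N$ and $\N'$.
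\end{lemma}
\begin{proof}
Take large disjoint finite sets $P,Q,R$ of atoms and an injection $i:Z\to2^P$ with a left inverse $\rho$. Choose $\rho_X:2^P\times2^Q\to X$ such that each $\rho_X(s,\cdot)$ has range $f^{-1}(\rho(s))$. It has a right inverse $j$ whose first component is $i\circ f$. Choose $\rho_Y:2^P\times2^R\to Y$ and $j'$ in the same way. Let $\phi$ and $\psi$ be rank-one formulas, over $P\cup Q$ and $P\cup R$, that describe $j\N$ and $j'\N'$ completely.

Turn $X$, $Y$ and $Z$ into models of $L$ by giving every world the state $\N$, $\N'$ or $f\N$, respectively, and using the valuations $j$, $j'$ and $i$. Then $\phi$ holds throughout $X$ and $\psi$ holds throughout $Y$. By induction, the truth sets in $X$ and $Y$ of any formula over $P$ are the preimages of its truth set in $Z$. So $\phi\to\neg\psi$ has no interpolant, and by CIP $\phi\wedge\psi$ is consistent. Hence some family on $2^P\times2^Q\times2^R$ projects to both $j\N$ and $j'\N'$. Its image under $(s,t,u)\mapsto(\rho_X(s,t),\rho_Y(s,u))$ is an amalgam.
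\end{proof}

The \emph{type} of a family on $X$ records which of $\varnothing$ and $X$ belong to it. Images and amalgams preserve types. Let $\F$ be the class of all families of one type, or the class obtained from this by complementing every member of every family. In both cases $\F$ is closed under images and has amalgams, and we use nothing else about it.

\begin{lemma}\label{three}
Let $\N\in\F$ be a family on $X$, and let $b\subseteq X$ be non-empty. Suppose that $b\in\N$ iff $\varnothing\in\N$, and that $X\setminus b\in\N$ iff $X\in\N$. Then there is $\M\in\F$ on $(b\times\{1,2,3\})\cup\{z\}$ such that, for all $a\subseteq b$ and all $i$, $a\times\{i\}\in\M$ iff $a\in\N$.
\end{lemma}
\begin{proof}
Let $Z=\{1,2,3,z\}$, and let $X_i$ be $Z$ with the point $i$ replaced by $b\times\{i\}$. Let $\N_i$ be the image of $\N$ on $X_i$ under the map sending $x\in b$ to $(x,i)$ and all other points to $z$. By the hypothesis, whether a set belongs to the image of $\N_i$ on $Z$ depends only on whether it contains $z$, and not on $i$. Amalgamate twice over $Z$.
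\end{proof}

\begin{lemma}\label{meet}
If all families in $\F$ are closed under binary intersections, then each of them is upward closed or downward closed.
\end{lemma}
\begin{proof}
We use the following principle for $\N,\N'\in\F$ and arbitrary maps $f,g$ into $Z$ with $f\N=g\N'$.
\begin{quote}
$(*)$ If $f^{-1}S\subseteq a\in\N$, $g^{-1}S\subseteq a'\in\N'$ and $f[a]\cap g[a']\subseteq S$, then $S\in f\N$.
\end{quote}
To prove it, make $f$ surjective by adding the missing points of $Z$ to its domain. Replace $\N$ by its image under the inclusion, and add to $a$ the new points that lie in $S$. Do the same for $g$. In an amalgam, the preimages of $a$ and $a'$ then intersect exactly in the preimage of $S$.

Let $\N\in\F$ be a family on $X$. Assume first that $\varnothing\notin\N$, and suppose that $a\subseteq b$, $a\in\N$ and $b\notin\N$. Then $X\setminus b\notin\N$, because this set is disjoint from $a$. So the characteristic functions of $b$ and $X\setminus b$ give the same image of $\N$. They map $a$ to disjoint sets, so $(*)$ yields $\varnothing\in\N$. This contradiction shows that $\N$ is upward closed.

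Assume now that $\varnothing\in\N$, and suppose that $a\subseteq b$, $b\in\N$ and $a\notin\N$. If $X\in\N$, choose $b=X$. Put $c=X\setminus b$, and let $t$ be the transposition of $2$ and $3$. There are two cases.

\emph{Case 1: $c\in\N$ iff $X\in\N$.} Take $\M$ from Lemma~\ref{three}, and write $a_i\subseteq b_i$ for the three copies of $a\subseteq b$. As $b_i\in\M$ and $a_i\notin\M$, no member of $\M$ meets $b_i$ exactly in $a_i$. Define $f$ by $z\mapsto z$ and
\[
a_i\mapsto i,\qquad b_1\setminus a_1\mapsto2,\qquad b_2\setminus a_2\mapsto3,\qquad b_3\setminus a_3\mapsto2 .
\]
A member of $f\M$ contains $2$ iff it contains $3$, so $f\M=(tf)\M$. We have $f[b_1]=\{1,2\}$ and $tf[b_1]=\{1,3\}$. So $(*)$ gives $\{1\}\in f\M$, that is, $a_1\in\M$, a contradiction.

\emph{Case 2: otherwise.} By the choice of $b$, we have $X\notin\N$ and $c\in\N$. Let $h:X\to\{1,2,3\}$ send $a$ to $1$ and all other points to $3$, so that $h[b]=\{1,3\}$. If $X\setminus a\in\N$, then $h\N$ consists of all sets omitting $1$. Thus $h\N=(th)\N$, and $(*)$ gives $a\in\N$, which is false. Hence $X\setminus a\notin\N$ and $h\N=\{\varnothing,\{2\}\}$.

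The characteristic functions of $b$ and $c$ are surjective and give the same image of $\N$. Let $\M$ be an amalgam. Its underlying set is the union of $b_1=b\times c$ and $b_2=c\times b$. Put $a_1=a\times c$ and $a_2=c\times a$. Then $b_1,b_2\in\M$, while the sets $a_i$, their complements and the whole set are not in $\M$. Let $f$ send $a_1$ to $1$, $a_2$ to $3$, and all other points to $2$.

A member of $f\M$ containing $1$ or $3$ must contain $2$, as otherwise its preimage would meet some $b_i$ exactly in $a_i$. But then its preimage is the complement of some $a_i$ or the whole set, which is impossible. So $f\M$ is $\{\varnothing\}$ or $\{\varnothing,\{2\}\}$. In the first case apply $(*)$ to $f$ and $tf$, with $b_1$ on both sides. In the second case apply it to $f$ and $h$, with $b_1$ and $b$. As $f[b_1]=\{1,2\}$, both give $\{1\}\in f\M$, a contradiction. Hence $\N$ is downward closed.
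\end{proof}

\begin{proof}[Proof of Theorem~\ref{rankone}]
For $(i)$, we first remove the additional atoms from $\beta$. If $\beta$ does not depend on them, replace them by $\bot$. Otherwise, for some values of $p_1,\dots,p_k$, two assignments to the additional atoms give $\beta$ the values $0$ and $1$. Add premises $\Box p'$ and $\Box p''$ with $p',p''$ fresh, and replace each additional atom by one of $\bot$, $\top$, $p'\wedge p''$, $\neg(p'\wedge p'')$. This can be done so that $\beta$ becomes $p'\wedge p''$ for those values of $p_1,\dots,p_k$. In either case, all families are closed under a fixed non-affine function.

By Post's classification \cite{Post}, every clone of Boolean functions that contains a non-affine function contains $\wedge$, $\vee$ or $\maj$. For $\wedge$ apply Lemma~\ref{meet} to each type, and for $\vee$ apply it to the complemented classes. For $\maj$, the families containing $\varnothing$ are closed under intersections and those containing the whole set are closed under unions, so the same arguments apply to their types. Finally, let $\N$ be a family on $X$ containing neither $\varnothing$ nor $X$. If $\N$ had a member, Lemma~\ref{three} with $b=X$ would give a family of the same type with three pairwise disjoint members. Their majority is $\varnothing$, which is impossible. So $\N$ is empty.

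For $(ii)$, we may assume by $(i)$ that $\beta$ is an affine function of $p_1,\dots,p_k$. As it is neither a constant nor a projection, it generates $\neg p$ or $p\oplus q\oplus r$ by composition. In the first case $L\vdash\Box p\to\Box\neg p$. A Lyndon interpolant for this is closed, so $L\vdash\Box p\to\Box q$, and $(M^\pm)$ follows. In the second case, since $p\oplus q\oplus\maj(p,q,r)$ is equivalent to $\maj(p,q,\neg r)$, we have
\[
L\vdash\Box p\wedge\Box q\wedge\Box\,\maj(p,q,r)\to\Box\,\maj(p,q,\neg r).
\]
A Lyndon interpolant does not contain $r$. So we may replace $r$ by $p$ on the left and by $\top$ on the right. This gives $(C)$, and $(i)$ applies.
\end{proof}

\begin{corollary}
The least rank-one extension of $\mathsf{ECN}$ with CIP is $\mathsf K$. The least rank-one extension of $\mathsf{EC}$ with CIP is $\mathsf{EC}+(M^\pm)$. Both logics have ULIP.
\end{corollary}
\begin{proof}
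A downward closed state containing $1$ contains everything, so $\mathsf{ECN}+(M^\pm)=\mathsf K=\mathsf{ECN}^\top$. By Theorems~\ref{thmulip} and \ref{rankone}, it only remains to prove ULIP for $\mathsf{EC}+(M^\pm)$. A state of this logic is upward closed if it omits $0$, and downward closed if it contains $0$. So (\ref{crit}) holds with $\gamma=\top$ for cubes containing $\neg\Box\bot$, and with $\gamma=\bot$ for cubes containing $\Box\bot$. Split the modal cubes $\phi$ and $\psi$ so that each contains one of these two literals, and add the literal of $\phi$ to $\theta$. If the two literals differ, $\theta\wedge\psi$ is inconsistent. If they agree, the argument of Section~\ref{ec} applies.
\end{proof}

\begin{remark}
Affine functions are a real exception in Theorem~\ref{rankone}$(i)$. The states of $\mathsf E+(N)+(C_{p_1\oplus p_2})$ are the $\mathbb F_2$-subspaces containing $1$. So this logic proves $(C_\beta)$ for all affine functions $\beta$ of $p_1,\dots,p_k$, but not $(M^\pm)$. It has UIP. Indeed, a cube as in Section~\ref{ec} is inconsistent iff some $\beta_k$ lies in the span $V$ of $\top$ and the $\alpha_i$. For its interpolant, take the formulas $\Box\alpha$ and $\neg\Box(\alpha\oplus\beta_k)$ with $\alpha\in V$, keeping those whose argument is equivalent to a formula in the permitted atoms.

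It also matters that no atom occurs outside a box. The logic of essence $\mathsf{ECN}+(\neg p\to\Box p)+(p\wedge\Box p\to\Box(p\vee q))$, see \cite{Marcos}, does not prove $(M^\pm)$. It is definitionally equivalent to $\mathsf{KT}$ via $\blacksquare p=p\wedge\Box p$ and $\Box p=p\to\blacksquare p$, and so it has UIP by \cite{Bilkova}.
\end{remark}

\begin{remark}
The results of Section~\ref{hulls} depend on a supply of independent closed formulas. In the deontic logic $\mathsf{ECN}+\neg\Box\bot$ every closed formula is equivalent to $\top$ or $\bot$. Theorem~\ref{rankone} applies to its rank-one extensions, but we do not know its Lyndon hull.
\end{remark}

\end{document}
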